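# Fewer Iterations and Shorter Messages for Finding a Unique Maximum Weight Bipartite Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**— The simplified min-sum algorithm of Bayati, Shah and Sharma (2006) finds the maximum weight matching (MWM) of $K_{n,n}$, when it is unique, in $O(nw^*/\epsilon)$ iterations with real-valued messages. Here $w^*$ bounds the weights and $\epsilon$ is the gap between the two best matchings. This bound is tight for min-sum.

We give a deterministic message-passing algorithm that finds and certifies the unique MWM in $O(n\log(2+w^*/\epsilon))$ iterations of $O(n^2)$ operations each. In every iteration a node sends one common message to its neighbors, and the messages have $O(1)$ bits on average. The nodes need to know $n$ and $w^*$, but not $\epsilon$, and they evaluate exponentials and logarithms. The algorithm combines a smoothed price update with a one-bit form of the min-sum auction. On an arbitrary bipartite network that has a perfect matching and integer weights bounded by $W$, a randomized version finds a maximum weight perfect matching with high probability in $O(n\log(nW))$ iterations with $O(\log n)$-bit messages, even when there are ties.

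## I. INTRODUCTION

Message-passing algorithms for matching are attractive because every node repeats one simple rule, using only its own weights and what its neighbors tell it. Their cost lies in the number of iterations and the length of the messages, and this paper reduces both. We begin with the problem, the min-sum algorithms for it, and what is known about them.

### A. MAXIMUM WEIGHT MATCHING

Consider a bipartite graph with *buyers* $\alpha_1,\dots,\alpha_n$, *objects* $\beta_1,\dots,\beta_n$ and edge set $E$, where $n\ge2$. The edge $(\alpha_i,\beta_j)$ has a real weight $w_{ij}$, and $w^*>0$ is an upper bound on all $|w_{ij}|$. A matching always means a perfect matching, and we assume that one exists. The main case is the complete graph $K_{n,n}$.

When the MWM $\pi^*$ is unique, $\epsilon$ is the amount by which it outweighs the second best matching. On $K_{n,n}$, exchanging two partners shows that $\epsilon\le4w^*$.

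Numbers $r_i,p_j$ are *feasible prices* if $r_i+p_j\ge w_{ij}$ on every edge. They are *optimal* if they minimize $\sum r_i+\sum p_j$ subject to this condition. By linear programming duality, optimal prices exist and satisfy $r_i+p_j=w_{ij}$ on the edges of every MWM.

Each node knows $n$, $w^*$ and the weights of its own edges. A node *announces* a message by sending it to all its neighbors, and it does so at most once per iteration. We count the bits of an announcement once. An *operation* is an arithmetic operation, comparison, rounding, exponential or logarithm on real numbers.

### B. SIMPLIFIED MIN-SUM AND THE MIN-SUM AUCTION

The simplified min-sum (SMS) algorithm of [1] starts with all messages equal to the edge weights and iterates
$$m^k_{\alpha_i\to\beta_j}=w_{ij}-\max_{l\ne j}m^{k-1}_{\beta_l\to\alpha_i},\qquad m^k_{\beta_j\to\alpha_i}=w_{ij}-\max_{l\ne i}m^{k-1}_{\alpha_l\to\beta_j}.$$
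Each buyer selects the object that sent it the largest message. The same paper introduces the *min-sum auction*, in which each object keeps a single price:
$$p^k_j=\max_i\Big[w_{ij}-\max_{l\ne j}\big(w_{il}-p^{k-1}_l\big)\Big].\tag{1}$$
It proves that this auction is correct if it terminates, and leaves termination open.

### C. PREVIOUS WORK

**Theorem 1** ([1], [2]): If the MWM of $K_{n,n}$ is unique, SMS finds it in $O(nw^*/\epsilon)$ iterations, using $O(n^3w^*/\epsilon)$ operations and message exchanges.

Holldack [3] showed that min-sum can require $\Omega(nw^*/\epsilon)$ iterations, so a better worst-case bound needs a different update rule. The extensions of Theorem 1 to $b$-matchings [4] and network flows [5] are also pseudo-polynomial. Random and randomly perturbed weights are treated in [6], [7]. Huang and Jebara [8] store the messages of a node as a constant number of reals and indices, without changing the number of iterations.

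Logarithmic dependence on integer weights bounded by $W$ is classical for scaling algorithms [9], [10]. Gabow and Tarjan [10] use $O(\log(nW))$ scales and bound the total length of the augmenting paths in each by $O(n\log n)$. Sequentially, almost-linear time is possible [11]. When all nodes can hear one another, interior point methods with global Laplacian solvers need only $\tilde O(\sqrt n)$ rounds for polynomially bounded integer weights [12]. We do not improve on [11] or [12]. Our subject is algorithms that, like min-sum, update each node from its neighbors and so run on any bipartite network. In that setting, Ahmadi, Kuhn and Oshman [13] find a maximum *unweighted* matching in $O(n\log n)$ rounds with $O(\log n)$-bit messages.

Several of our tools are borrowed. Exponential smoothing of the assignment problem appears in Kosowsky and Yuille [14]. Schmitzer [15] studied its behavior under a decreasing temperature, and bounded the movement of the prices by $O(n\log n)$ times the temperature. Our inner iteration is the linear coupling method with truncated gradients of Allen-Zhu and Orecchia [16], which was applied to matrix scaling in [17]. Variable-length coding of quantized gradients is used in [18]. Taking a running maximum along an orbit is a standard device in the theory of monotone homogeneous maps [19].

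### D. ORGANIZATION AND OUR RESULTS

Our main result is Theorem 4. For a unique MWM on $K_{n,n}$, in the model of Section I-A, it replaces the factor $w^*/\epsilon$ of Theorem 1 by $\log(2+w^*/\epsilon)$, and it replaces real messages by messages of $O(1)$ bits on average. No factor of $\log n$ appears, so the order of the bound is never worse than in Theorem 1.

Section II computes nearly optimal prices for arbitrary real weights. Its key step is Lemma 2, which shows that the prices need to move by only $O(n)$ times the temperature when the temperature is halved.

Section III turns such prices into the exact MWM, when it is unique, by a one-bit form of (1). Used alone, this auction already attains the bounds of Theorem 1 with exactly one bit per announcement (Theorem 3). That section also proves Theorem 4 and treats arbitrary bipartite networks (Theorem 5). Section IV concludes.

## II. THE PRICE ALGORITHM

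The algorithm runs in stages $t=0,1,2,\dots$. Stage $t$ has temperature $T_t=w^*/2^t$ and scaled weights $\omega_e=w_e/T_t$. Every node $v$ holds a scaled price $y_v$. For an edge $e=(\alpha,\beta)$, define its *slack* and *activity* by
$$s_e(y)=y_\alpha+y_\beta-\omega_e,\qquad a_e(y)=\exp(-s_e(y)).$$
The *load* of a node is $L_v(y)=\sum_{e\ni v}a_e(y)$. Let
$$f_t(y)=\sum_vy_v+\sum_ea_e(y),\qquad \Gamma_t(y)=f_t(y)-\inf f_t.$$
We drop the index $t$ when it is clear. The function $f$ is convex, and $\partial f/\partial y_v=1-L_v$.

To *balance* $v$ is to add $\ln L_v$ to $y_v$. This makes the load of $v$ equal to 1 and lowers $f$ by $L_v-1-\ln L_v$. The new price depends only on the prices of the neighbors, so all nodes on one side can be balanced at once.

We use two sequences of parameters.

- On $K_{n,n}$, let $G_0=10n$, and let $R_t$ be the least power of 4 that is at least $8(2^t+\ln n+1)$.
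- On a general graph, let $G_0=n(10+\ln n)$ and $R_t=\infty$.

In both cases $G_t=7n+0.3\,G_{t-1}$. Thus $G_t\ge10n$, with equality on $K_{n,n}$.

**Price Algorithm.** Stage 0 sets $y=0$ and performs step (3). Stage $t\ge1$ is as follows.

(1) Double $y$, and call the result $y^0$.

(2) For $\lambda=1,4,16,\dots$, up to the first power of 4 that is at least $1000\,G_{t-1}$, run one *epoch*. Set
$$\rho=\min(\lambda,R_t),\qquad \tau=\frac1{80\rho},\qquad\gamma=\frac1{20\sqrt\rho},\qquad z=y^0,$$
and repeat the following $240\rho$ times at every node $v$.

- Round $(1-\tau)y_v+\tau z_v$ to a nearest multiple $x_v$ of $\gamma$, and announce $x_v$.
- Compute $\xi_v=\max\{1-L_v(x),-1\}$.
- Set $y_v=x_v-\xi_v/4$.
- Replace $z_v$ by the point of $[y^0_v-\rho,\,y^0_v+\rho]$ nearest to $z_v-4\rho\xi_v$.

(3) The objects round their prices up to integers and announce them. Then the buyers balance, round up and announce. Finally the objects balance, round up and announce.

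Call $y$ *$G$-good* at stage $t$ if $\Gamma_t(y)\le G$ and every object has load at most 1. A good vector has nonnegative slacks and total activity at most $n$. We will show that stage $t$ ends with a $G_t$-good vector.

**Lemma 1:** The infimum of $f$ is finite. Moreover, there is a doubly stochastic matrix $\mu$ supported on $E$ such that, for every $y$,
$$\sum_{e:\mu_e>0}\mu_e\max\{0,\ \ln\mu_e+s_e(y)\}\le\Gamma(y)+n.$$

*Proof:* For any doubly stochastic $\mu$ supported on $E$,
$$f(y)=\sum_e\big[\mu_e\omega_e+\mu_es_e(y)+a_e(y)\big].\tag{2}$$
Taking $\mu$ to be a matching shows that $f$ is bounded below.

Along a minimizing sequence all loads tend to 1, because $L_v-1-\ln L_v\le\Gamma$. So along a subsequence the activities converge to a doubly stochastic $\mu$. Passing to the limit in (2) gives $\inf f=\sum_e\mu_e(\omega_e-\ln\mu_e+1)$, with $0\ln0=0$. Hence
$$\Gamma(y)=\sum_e\big[\mu_e\ln(\mu_e/a_e(y))-\mu_e+a_e(y)\big].$$
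Each bracket is nonnegative, and is also at least $\mu_e\ln(\mu_e/a_e(y))-\mu_e$. Since $\sum_e\mu_e=n$, the claim follows. ∎

Given a real *height* $\zeta_v$ for every node, define the *excess* at level $\theta$ by
$$b(\theta)=\#\{\beta:\zeta_\beta>\theta\}-\#\{\alpha:\zeta_\alpha>\theta\}.$$
This function is integer-valued, is at most $n$, and has bounded support. We write $|\Theta|$ for the Lebesgue measure of a set $\Theta$.

**Lemma 2:** Let $y$ be $G$-good with $G\ge10n$. Suppose that $\zeta_\beta-\zeta_\alpha\le2s_e(y)$ for every edge $e=(\alpha,\beta)$. Then for every integer $j\ge1$,
$$|\{\theta:b(\theta)\ge j\}|\le10G/\sqrt j.$$

*Proof:* Take $\mu$ from Lemma 1 and consider only edges with $\mu_e>0$. Put
$$h_e=\max\{0,\ln\mu_e+s_e(y)\},\qquad \ell_e=\zeta_\beta-\zeta_\alpha.$$
Say that $e$ *crosses* $\theta$ if $\zeta_\alpha\le\theta<\zeta_\beta$. Since $\mu$ is doubly stochastic,
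$$b(\theta)=\sum_e\mu_e\big(\mathbf 1[\zeta_\beta>\theta]-\mathbf 1[\zeta_\alpha>\theta]\big)\le\sum_{e\text{ crosses }\theta}\mu_e.$$

Let $H(\theta)$ be the contribution to the last sum of the edges with $\ell_e\le4h_e$. Lemma 1 gives $\int H\le4(G+n)$.

Every other crossing edge has $h_e<\ell_e/4$ and $s_e(y)\ge\ell_e/2$. Therefore
$$\mu_e\le\exp(h_e-s_e(y))\le\exp(-\ell_e/4)=\exp\Big(-\frac{\theta-\zeta_\alpha}4\Big)\exp\Big(-\frac{\zeta_\beta-\theta}4\Big).$$
It follows that $b\le H+N_1N_2$, where
$$N_1(\theta)=\sum_{\alpha:\zeta_\alpha\le\theta}\exp\Big(-\frac{\theta-\zeta_\alpha}4\Big),\qquad N_2(\theta)=\sum_{\beta:\zeta_\beta>\theta}\exp\Big(-\frac{\zeta_\beta-\theta}4\Big).$$
Both $N_1$ and $N_2$ have integral $4n$.

If $b(\theta)\ge j$, then $H(\theta)\ge j/2$ or $N_1(\theta)+N_2(\theta)\ge\sqrt{2j}$. By Markov's inequality, the set of such $\theta$ has measure at most
$$\frac{8(G+n)}j+\frac{8n}{\sqrt{2j}}\le\frac{8G+14n}{\sqrt j}\le\frac{10G}{\sqrt j}.\qquad∎$$

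**Lemma 3:** Let $y$ be $G$-good at stage $t$, with $G\ge10n$.

(a) Some optimal prices are within $10GT_t$ of $T_ty$ in every coordinate.

(b) We have $\Gamma_{t+1}(2y)\le2n+200G^2$. Also, for every $\lambda>0$ there is $u$ with
$$\|u-2y\|_\infty\le\lambda,\qquad\Gamma_{t+1}(u)\le2n+200G^2/\lambda.$$

(c) On $K_{n,n}$, if $y$ is the output of step (3), there is $u$ with $\|u-2y\|_\infty\le R_{t+1}$ and $\Gamma_{t+1}(u)\le n$.

*Proof:* We first describe how to move part of the way from a vector $y'$ to a target $y^*$. Define heights by $\zeta_\alpha=y^*_\alpha-y'_\alpha$ and $\zeta_\beta=y'_\beta-y^*_\beta$. Then
$$\zeta_\beta-\zeta_\alpha=s_e(y')-s_e(y^*),\qquad \sum_vy'_v-\sum_vy^*_v=\int b.$$
For an integer $\kappa\ge1$, let $\Theta=\{\theta:b(\theta)\ge\kappa\}$ and $\varphi(\theta)=|\Theta\cap(-\infty,\theta]|$. Put
$$u_\alpha=y'_\alpha+\varphi(\zeta_\alpha),\qquad u_\beta=y'_\beta-\varphi(\zeta_\beta).$$
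Clearly $\|u-y'\|_\infty\le|\Theta|$. Since $\varphi$ is nondecreasing and 1-Lipschitz, $s_e(u)$ lies between $s_e(y')$ and $s_e(y^*)$ for every edge. Also $\sum y'_v-\sum u_v=\int_\Theta b$. As $b$ is integer-valued,
$$\sum_vu_v-\sum_vy^*_v=\int_{\mathbb R\setminus\Theta}b\le\sum_{j=1}^{\kappa-1}|\{b\ge j\}|.$$
Whenever Lemma 2 applies to these heights, we obtain
$$\|u-y'\|_\infty\le\frac{10G}{\sqrt\kappa},\qquad\sum_vu_v-\sum_vy^*_v\le20G\sqrt{\kappa-1}.\tag{3}$$

(a) Work at stage $t$. Take $y'=y$, let $T_ty^*$ be optimal prices, and take $\kappa=1$. The slacks of $y$ and $y^*$ are nonnegative, so Lemma 2 applies and $T_tu$ is feasible. By (3), $T_tu$ is optimal and lies within the stated distance.

(b) Work at stage $t+1$ with $y'=2y$. The slacks of $y'$ are twice those of $y$ at stage $t$, so the total activity of $y'$ is at most $n$.

Choose $y^*$ with $\Gamma_{t+1}(y^*)\le n$. Balance first its buyers and then its objects. This preserves the bound and makes its slacks nonnegative, so Lemma 2 applies. Since $a_e(u)\le a_e(y')+a_e(y^*)$, (3) gives
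$$\Gamma_{t+1}(u)\le2n+20G\sqrt{\kappa-1}.$$
For $\kappa=n+1$ we have $u=y'$, which proves the first claim. The choice $\kappa=\lceil100G^2/\lambda^2\rceil$ proves the second.

(c) At stage $t$ we have $|\omega_e|\le2^t$. After the buyers balance and round, their prices differ by at most $2^{t+1}+1$. After the objects do so, every slack is at most $2^{t+2}+\ln n+2$. Hence the slacks of $2y$ at stage $t+1$ lie in $[0,B]$, where
$$B=2^{t+3}+2\ln n+4\le R_{t+1}/2.$$
The same reasoning puts the slacks of the vector $y^*$ from (b) in $[0,2^{t+3}+\ln n]$. So $|\zeta_\beta-\zeta_\alpha|\le B$ for all $\alpha,\beta$.

Adding a constant to the buyers' entries of $y^*$ and subtracting it from the objects' entries leaves $f$ unchanged. Use this to make $\zeta_{\alpha_1}=0$. Then $|\zeta_v|\le2B$ for all $v$, and we take $u=y^*$. ∎

Next we analyze a single epoch.

**Lemma 4:** Suppose that an epoch starts at $y^{\rm in}$ and ends at $y^{\rm out}$. For every $u$ with $\|u-y^0\|_\infty\le\rho$,
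$$\Gamma(y^{\rm out})\le\tfrac1{20}\Gamma(y^{\rm in})+\Gamma(u)+\tfrac32n.\tag{4}$$
Moreover, summing over the iterations of the epoch,
$$\sum\|\xi\|_2^2\le20\,\Gamma(y^{\rm in})+60\,\Gamma(u)+61n.\tag{5}$$

*Proof:* Consider an iteration taking $(y,z)$ to $(y^+,z^+)$. Let $g=\nabla f(x)$. Since $g_v\le1$, we have $|\xi_v|\le1$. Put
$$S=\langle g,\xi\rangle=\|\xi\|_2^2+\|g-\xi\|_1.$$

*The step in $y$.* Passing from $x$ to $y^+$ multiplies the activity of $(\alpha,\beta)$ by $\exp(q)$, where $q=(\xi_\alpha+\xi_\beta)/4$. As $|q|\le1/2$, we have $\exp(q)\le1+q+0.6q^2$. Also $q^2\le(\xi_\alpha^2+\xi_\beta^2)/8$. The cases $L_v\le2$ and $L_v>2$ both give $L_v(x)\xi_v^2\le2g_v\xi_v$. Hence
$$f(y^+)-f(x)\le-\frac S4+\frac{0.6}8\sum_vL_v(x)\xi_v^2\le-\frac S{10}.\tag{6}$$

*The step in $z$.* Let $D=\|z-u\|_2^2/(8\rho)$, and define $D^+$ in the same way from $z^+$. Since $\|z-u\|_\infty\le2\rho$, we have $D\le n\rho$. Projection onto the box does not increase the distance to $u$, so
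$$\langle\xi,z-u\rangle\le D-D^++2\rho\|\xi\|_2^2.$$
Adding $\langle g-\xi,z-u\rangle\le2\rho\|g-\xi\|_1$ and multiplying by $\tau$ gives
$$\tau\langle g,z-u\rangle\le\tau(D-D^+)+S/40.\tag{7}$$

*The rounding.* Write $x=(1-\tau)y+\tau z+\eta$, where $|\eta_v|\le\gamma/2\le1/40$. If $|g_v|\le1$, then $g_v\eta_v\le g_v^2/40+\frac52\gamma^2$. Otherwise $g_v\eta_v\le|g_v|/40$. Therefore
$$\langle g,\eta\rangle\le S/40+5n\gamma^2=S/40+\tau n.\tag{8}$$

By convexity,
$$f(x)\le(1-\tau)f(y)+\tau f(u)+\tau\langle g,z-u\rangle+\langle g,\eta\rangle.$$
Let $\Phi=\Gamma(y)+\tau D\ge0$. Combining the last inequality with (6)–(8) and $\tau D\le n/80$ yields
$$\Phi^++S/20\le(1-\tau)\Phi+\tau\big(\Gamma(u)+\tfrac{81}{80}n\big).$$
The epoch has $3/\tau$ iterations, and $(1-\tau)^{3/\tau}<1/20$. Iterating this inequality gives (4), and summing it gives (5). ∎

**Lemma 5:** Stage $t$ ends with a $G_t$-good vector.

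*Proof:* Step (3) leaves every object with load at most 1. Balancing does not increase $f$, and each of the three roundings increases it by at most $n$.

In stage 0 we have $|\omega_e|\le1$. Just after the buyers balance, $f\le n(\ln n+2)$, so at the end $f\le n(\ln n+4)$. Equation (2) with $\mu$ a matching gives $\inf f\ge0$. On $K_{n,n}$, equation (2) with $\mu_e=1/n$ gives $\inf f\ge n\ln n$. In both cases $\Gamma\le G_0$.

Now let $t\ge1$ and $G=G_{t-1}$. We claim that after the epoch with parameter $\lambda$,
$$\Gamma(y)\le4n+300G^2/\lambda.\tag{9}$$
Before that epoch, $\Gamma(y)\le4n+1200G^2/\lambda$. For $\lambda=1$ this follows from Lemma 3(b), and afterwards it is (9) for the previous epoch.

Lemma 3(b), or Lemma 3(c) if $\rho<\lambda$, supplies $u$ with $\|u-y^0\|_\infty\le\rho$ and $\Gamma(u)\le2n+200G^2/\lambda$. By (4), the epoch ends with $\Gamma(y)\le3.7n+260G^2/\lambda$. This proves (9).

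The last epoch has $\lambda\ge1000G$ and therefore leaves $\Gamma\le4n+0.3G$. After step (3), $\Gamma\le7n+0.3G=G_t$. ∎

### A. Complexity of the Price Algorithm

An iteration takes $O(|E|)$ operations, and stage $t\ge1$ has $O(G_{t-1})$ iterations.

Every announcement fits in $O(\log n)$ bits. Indeed, the neighbors of $v$ know the integer $y^0_v$. An iteration of step (2) replaces $|y_v-y_v^0|$ by at most $\max\{|y_v-y^0_v|,\rho\}+1$. Balancing changes a price by $|\ln L_v|\le\Gamma+1$, because $L_v-1-\ln L_v\le\Gamma$. So every announced value is within $\mathrm{poly}(n)$ of $y^0_v$ and lies on a known grid of spacing at least $1/\mathrm{poly}(n)$. In stage 0 the announced values are integers of magnitude $O(\log n)$.

Most announcements can be made much shorter. Fix a node and an epoch, and index the iterations by $k$. Subtracting the formulas for two consecutive values of $x$ gives
$$x_{k+1}-\big[x_k+(1-\tau)(x_k-x_{k-1})\big]=-\tfrac{1-\tau}4(\xi_k-\xi_{k-1})+\tau(z_{k+1}-z_k)+\eta_{k+1}-\eta_k.$$
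The right side is at most $|\xi_k|+|\xi_{k-1}|+\gamma$ in absolute value. The neighbors can compute the bracket and round it to the grid. From the third iteration on, the node therefore sends only the integer offset $\nu$ from this prediction, measured in grid steps. It satisfies
$$|\nu|\le2+(|\xi_k|+|\xi_{k-1}|)/\gamma.$$
We use a prefix code with length $O(\log(2+|\nu|))$, which is in particular $O(1+|\nu|)$.

Now take $K_{n,n}$, where $G_t=10n$ and $\lambda=O(n)$. By (5) and the bounds in the proof of Lemma 5, an epoch has $\sum\|\xi\|_2^2=O(n^2/\lambda)$. It makes $480n\rho$ announcements. By the Cauchy–Schwarz inequality, the offsets take
$$O\Big(n\rho+\sqrt\rho\cdot\sqrt{n\rho\cdot n^2/\lambda}\Big)=O\big(n\rho\sqrt{n/\lambda}\big)$$
bits. The number of iterations in the epoch is $O(\rho)=O(\rho\sqrt{n/\lambda})$. Summing geometric series over the epochs of stage $t$,
$$\sum_\lambda\min(\lambda,R_t)\sqrt{n/\lambda}=O(C_t),\qquad\text{where } C_t=\sqrt{n\min(R_t,n)}.$$
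Step (3) and the first two iterations of each epoch add $O(n\log^2n)=O(nC_t)$ bits. Thus stage $t$ uses $O(C_t)$ iterations and $O(nC_t)$ bits.

Always $C_t\le n$. Since $R_t=O(2^t+\log n)$, the stages with $2^t<n$ have $\sum_tC_t=O(n)$ altogether. With Lemmas 3(a) and 5, this proves the following.

**Theorem 2:** For arbitrary real weights on $K_{n,n}$, stages $0,\dots,t$ of the Price Algorithm produce prices within $100nw^*/2^t$ of optimal prices in every coordinate. They use $O(nQ)$ iterations and $O(n^2Q)$ announced bits, where $Q=\max\{1,t-\log_2n\}$.

## III. THE ONE-BIT AUCTION AND THE EXACT MATCHING

We now describe the auction, and then combine it with the Price Algorithm.

### A. ONE-BIT MIN-SUM AUCTION

A bid in (1) can raise a price only if it is for the buyer's best object. In that case the inner maximum is the buyer's second largest net benefit. We let a number $r_i$ follow this second largest benefit, and we let $p_j$ follow $\max_i(w_{ij}-r_i)$. Each moves by a fixed step $\delta>0$ per iteration.

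**One-Bit Auction.** Start from numbers $r_i,p_j$ known to the neighbors. Repeat the following simultaneously at all nodes, with $\sigma_{ij}=w_{ij}-r_i-p_j$ evaluated at the start of the iteration.

(1) If at most one edge of $\alpha_i$ has $\sigma_{ij}\ge-\delta$, decrease $r_i$ by $\delta$. Otherwise increase it by $\delta$.

(2) If some edge of $\beta_j$ has $\sigma_{ij}>\delta$, increase $p_j$ by $\delta$. Otherwise decrease it by $\delta$.

(3) Announce the direction of the move.

Let $\bar r_i$ be the smallest value of $r_i$ so far, and let $\bar p_j$ be the largest value of $p_j$ so far. The auction has *succeeded* if every $\bar r_i$ and every $\bar p_j$ differs from its initial value. Its output is the set of edges with $w_{ij}>\bar r_i+\bar p_j$, which both endpoints can test.

**Lemma 6:** If the auction has succeeded, its output is a matching and is the unique MWM.

*Proof:* Let $\bar\sigma_{ij}=w_{ij}-\bar r_i-\bar p_j$. Just before $p_j$ first reached $\bar p_j$, it was equal to $\bar p_j-\delta$, and some $i$ had $\sigma_{ij}>\delta$. Since $r_i\ge\bar r_i$ at that time, $\bar\sigma_{ij}>0$.

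Just before $r_i$ first reached $\bar r_i$, it was equal to $\bar r_i+\delta$, and all but at most one of its edges had $\sigma_{ij}<-\delta$. Since $p_j\le\bar p_j$ at that time, these edges have $\bar\sigma_{ij}<0$.

So every object has at least one positive edge, and every buyer has at most one nonnegative edge. By counting, the positive edges form a matching and all other edges are negative. This matching uniquely maximizes the sum of $\bar\sigma$, which differs from the weight by a constant. ∎

**Lemma 7:** Suppose that the MWM is unique and $\delta\le\epsilon/(6n)$. If the initial values are within $\Delta$ of optimal prices in every coordinate, the auction has succeeded after any number of iterations greater than $2\Delta/\delta+6n+3$.

*Proof:* Number the objects so that $\pi^*$ is the identity. Let $r^*,p^*$ be the optimal prices, and put $c_{ij}=r^*_i+p^*_j-w_{ij}\ge0$.

Form a directed graph with an arc $i\to j$ for each edge $(\alpha_i,\beta_j)$ with $i\ne j$. A simple cycle defines another matching, so its $c$-length is at least $\epsilon$. Thus the arc lengths $c_{ij}-6\delta$ give no negative cycle. Let $d_j$ be the least length of a walk ending at $j$, the empty walk included. Then
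$$-6n\delta\le d_j\le0,\qquad d_j\le d_i+c_{ij}-6\delta\quad\text{for every arc } i\to j.$$
Set $r^\circ_i=r^*_i+d_i-3\delta$ and $p^\circ_j=p^*_j-d_j$. Then $\sigma^\circ_{ij}=w_{ij}-r_i^\circ-p_j^\circ$ equals $3\delta$ if $i=j$, and is at most $-3\delta$ otherwise.

Give $\alpha_i$ the height $\zeta_{\alpha_i}=r^\circ_i-r_i$, and give $\beta_j$ the height $\zeta_{\beta_j}=p_j-p_j^\circ$. Then
$$\sigma_{ij}=\sigma^\circ_{ij}+\zeta_{\alpha_i}-\zeta_{\beta_j}.$$
Let $M$ be the least height at the start of an iteration.

- An object $\beta_j$ of height below $M+2\delta$ has $\sigma_{jj}>\delta$, so its height rises by $\delta$.
- A buyer $\alpha_i$ of height below $M+2\delta$ has $\sigma_{ij}<-\delta$ for all $j\ne i$, so its height rises by $\delta$.
- Every other height remains at least $M+\delta$.

Hence the least height rises by $\delta$ in every iteration. Initially all heights lie in $[-\Delta-(6n+3)\delta,\ \Delta]$. After the stated number of iterations, each height exceeds its initial value, so the auction has succeeded. ∎

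On $K_{n,n}$, a constant number of further one-bit iterations tells all nodes whether the auction has succeeded.

**Theorem 3:** If the MWM of $K_{n,n}$ is unique, restarts of the One-Bit Auction find it in $O(nw^*/\epsilon)$ iterations. Every announcement is one bit, and $\epsilon$ need not be known.

*Proof:* Optimal object prices differ by at most $2w^*$. After a shift they lie in $[-w^*,w^*]$, and the buyer prices then lie in $[-2w^*,2w^*]$.

For $t=0,1,\dots$, run the auction from zero with $\delta=w^*/(2^tn)$ for $4n2^t+6n+4$ iterations. By Lemma 7 it succeeds once $2^t\ge6w^*/\epsilon$. The total length of the runs is $O(nw^*/\epsilon)$, and Lemma 6 gives correctness. ∎

### B. CONNECTING THE PRICE ALGORITHM AND THE AUCTION

**Combined Algorithm for $K_{n,n}$.**

(1) Run the stages $t=0,1,\dots$ of the Price Algorithm.

(2) After each stage with $2^t\ge n$, run the One-Bit Auction for $206n+4$ iterations. Start it from a copy of $T_ty$, with $\delta=T_t$.

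(3) Stop at the first success.

**Theorem 4:** Suppose that the MWM of $K_{n,n}$ is unique. In the model of Section I-A, and without knowledge of $\epsilon$, the Combined Algorithm stops with the MWM and with prices that certify it. Writing $Q=\log_2(2+w^*/\epsilon)$, it uses
$$O(nQ)\text{ iterations},\qquad O(n^3Q)\text{ operations},\qquad O(n^2Q)\text{ announced bits}.$$
Announcements have $O(1)$ bits on average and $O(\log n)$ bits at most.

*Proof:* By Lemma 6, any success is correct, and $\bar r,\bar p$ certify it.

By Theorem 2, each auction starts within $\Delta=100n\delta$ of optimal prices. By Lemma 7, it succeeds as soon as $T_t\le\epsilon/(6n)$, that is, $2^t\ge6nw^*/\epsilon$.

Let $J\ge1$ be the number of auctions that are run. Then $J=O(Q)$. By Theorem 2, the price stages use $O(nJ)$ iterations and $O(n^2J)$ bits. The auctions use $\Theta(nJ)$ iterations and make $\Theta(n^2J)$ one-bit announcements. Every iteration takes $O(n^2)$ operations, and all the bounds follow. ∎

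*Remark:* If a bound $0<\epsilon_0\le\epsilon$ is known, the unmodified SMS algorithm can replace the auction. Run the Price Algorithm until $100nT_t\le\epsilon_0$, and put
$$w'_{ij}=\max\{w_{ij}-T_t(y_{\alpha_i}+y_{\beta_j}),\ -3\epsilon_0\}\in[-3\epsilon_0,0].$$
Let $c_{ij}$ be the slacks of optimal prices that are within $\epsilon_0$ of $T_ty$. Up to additive terms for rows and columns, $w'_{ij}=-c'_{ij}$, where $c'$ vanishes on $\pi^*$ and $c'_{ij}\ge\min\{c_{ij},\epsilon_0\}$. So $\pi^*$ is the MWM for $w'$, with gap at least $\epsilon_0$. By Theorem 1, SMS finds it in $O(n)$ iterations.

### C. ARBITRARY BIPARTITE NETWORKS

Lemmas 1–7, apart from Lemma 3(c), do not require a complete graph. The algorithm therefore also works when messages can travel only along a given edge set.

**Theorem 5:** Consider any bipartite graph with $n$ nodes on each side that has a perfect matching, in the model of Section I-A. Messages have $O(\log n)$ bits and travel along edges.

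(a) Suppose that the MWM is unique and the nodes know $\epsilon_0$ with $0<\epsilon_0\le\min\{\epsilon,w^*\}$. Then the MWM can be found deterministically in $O(n\log(nw^*/\epsilon_0))$ iterations.

(b) Suppose that the weights are integers in $[-W,W]$ for a known $W\ge1$, with ties allowed. After one exchange of a random number on each edge, an MWM can be found in $O(n\log(nW))$ iterations with probability at least $1-n^{-2}$.

*Proof:* (a) Run the Price Algorithm with the parameters for general graphs, through stage $t=\lceil\log_2(6nw^*/\epsilon_0)\rceil$. Since $G_k=10n+(0.3)^kn\ln n$, this takes $O(nt+n\log n)$ iterations.

Then run the auction from $T_ty$, with $\delta=T_t$, for $\lceil20G_t\rceil+6n+4$ iterations. By Lemmas 3(a), 5, 6 and 7, its output is the MWM.

(b) For each edge $e$, its buyer draws $X_e$ independently and uniformly from $\{1,\dots,n^4\}$ and sends it across the edge. Every MWM for the weights $2n^5w_e+X_e$ is an MWM for $w$.

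The isolation lemma [20] states that if the elements of an $m$-element set receive independent uniform weights from $\{1,\dots,N\}$, then a fixed nonempty family of subsets has a unique heaviest member with probability at least $1-m/N$. Apply it to the family of MWMs for $w$, with $m\le n^2$. With probability at least $1-n^{-2}$, the new optimum is unique. The new weights are integers, so (a) applies with $\epsilon_0=1$. ∎

## IV. DISCUSSION AND CONCLUSION

For a unique MWM on $K_{n,n}$, we reduced the $O(nw^*/\epsilon)$ iterations of simplified min-sum to $O(n\log(2+w^*/\epsilon))$. We also reduced its real messages to a constant number of bits per node and iteration on average. On general bipartite networks with a perfect matching and polynomially bounded integer weights, the randomized version takes $O(n\log n)$ iterations, which is the worst-case bound of [13] for unweighted graphs.

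The gain has a cost. Our algorithm does not reproduce the iterates of min-sum, it uses $n$ and $w^*$, it evaluates exponentials and logarithms, and its constants are large.

On general networks the factor $n$ is necessary. Take a cycle of length $2n$ with one edge of weight $\pm1$ and all other weights zero. The sign determines the partner of every node, and this information needs $\Omega(n)$ iterations to reach the opposite side. We do not know whether the logarithmic factor is necessary, or whether Theorem 4 can be achieved with exactly one bit in every announcement.
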